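# A Short Proof of Uniqueness for Inverse-distilled Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse distillation trains a fast text generator by minimizing the excess loss of a frozen diffusion teacher on the generator's samples. Li et al. (2026) showed that, for the SEDD, MDLM and Duo losses, this objective dominates the KL divergence from the student to the data and vanishes only when the two coincide. Their proof rests on the relative entropy formula for jump processes. We give a self-contained proof that never computes the teacher and never compares two diffusions. It uses two facts: the training loss is linear in the data distribution, and its minimum is the Shannon entropy. Gibbs' inequality then forces the objective to equal the KL divergence. The argument needs no assumption on supports and also covers the factorized sequence loss.

## 1. Introduction

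Diffusion Language Models (DLMs; Lou et al., 2024; Sahoo et al., 2024; 2025) produce text through many denoising steps, which makes sampling expensive. Inverse-distilled Diffusion Language Models (IDLM; Li et al., 2026) reduce this cost by searching for a few-step student on whose samples the pretrained teacher cannot be improved. The method is justified by a uniqueness theorem: the data distribution is the only such student.

The original proof starts from the formula for the relative entropy of two reverse-time jump processes. It converts that formula into a difference of SEDD losses by convex duality, invokes the equivalence of the other losses with SEDD, and ends with the chain rule on path space. Other results in the literature also lead to the theorem (§4). These routes share a plan: find the teacher explicitly, then measure its mismatch with the student along the diffusion.

In this work, we show that neither step is needed. It is enough to know the *minimum value* of the training loss, a quantity that involves only one distribution.

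**Contributions.**

1. We derive the uniqueness theorem, including its path-measure form, from one entropy derivative and Gibbs' inequality (§3). No result about diffusion models is assumed, and the equivalences between the losses are verified directly.
2. We obtain equality with the KL divergence for arbitrary supports. Infinite divergence is not a separate case in the evaluation of the loss.
3. We show that the same proof applies to the factorized sequence loss for all three objectives (Appendix A.2).

## 2. Preliminaries

**Notations.** Let $\mathcal V$ be the set of $N$ tokens. A token is identified with its one-hot vector, and hence with the point mass at that token. We write $v(x)=\langle v,x\rangle$ and denote Shannon entropy by $H$. We use the convention $0\cdot\infty=0$ and set
$$\Phi(u,v)=u\log\frac uv-u+v\in[0,\infty],\qquad u,v\ge0,$$
with $\Phi(0,v)=v$. *Gibbs' inequality* states that $\mathcal D_{\rm KL}(p\|r)\ge0$ for probability vectors $p,r$, with equality exactly when $p=r$.

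### 2.1 Diffusion Language Models

**Forward process.** Let $Q$ be a matrix with zero column sums, where $Q(x,y)\ge0$ is the rate of the jump $y\to x$ for $x\ne y$. Put $Q_t=\sigma_tQ$ and $\bar\sigma_t=\int_0^t\sigma_s\,ds$, where $\sigma$ is positive and continuous on $(0,1)$ and integrable near $0$. A distribution $p$ is noised to
$$p_t=q_t(\cdot\mid p)=e^{\bar\sigma_tQ}p,\qquad \dot p_t=Q_tp_t. \tag{1}$$
The process ends at a terminal distribution $\pi$, meaning that $p_t\to\pi$ as $t\to1$ for every $p$.

There are two standard examples. In both, $p_t=\alpha_tp+(1-\alpha_t)\pi$.

- *Absorbing process.* The only jumps lead to a mask token $m$, with $Q(m,y)=1$ for $y\ne m$. Here $\pi=m$ and $\alpha_t=e^{-\bar\sigma_t}$.
- *Uniform process.* All off-diagonal entries of $Q$ equal $1$. Here $\pi$ is uniform and $\alpha_t=e^{-N\bar\sigma_t}$.

Clean distributions live on $\mathcal X=\mathcal V\setminus\{m\}$ for the absorbing process, and on $\mathcal X=\mathcal V$ otherwise.

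**Training loss.** All three objectives have the form
$$\mathcal L(f,p)=\int_0^1\ell_t(f,p)\,dt,\qquad \ell_t(f,p)=\mathbb E_{x_0\sim p,\;x\sim q_t(\cdot\mid x_0)}\,g\big(x,x_0,f(x,t)\big),$$
with $g\ge0$. Abbreviate $b=q_t(\cdot\mid x_0)$.

SEDD (Lou et al., 2024) allows a general $Q$. Its model outputs scores $f_{xy}=\langle f(x,t),y\rangle\ge0$, and
$$g_{\rm SEDD}=\sum_{y\ne x}Q_t(x,y)\,\Phi\Big(\frac{b(y)}{b(x)},\,f_{xy}\Big). \tag{2}$$

MDLM (Sahoo et al., 2024) uses the absorbing process. Its model outputs a distribution on $\mathcal X$, with $f(x,t)=x$ for $x\ne m$, and
$$g_{\rm MDLM}=-\lambda_t\langle x_0,\log f(x,t)\rangle,\qquad \lambda_t=\frac{\sigma_t\alpha_t}{1-\alpha_t}=\frac{-\dot\alpha_t}{1-\alpha_t}. \tag{3}$$

Duo (Sahoo et al., 2025) uses the uniform process. Its loss in the limit $\tau\to0^+$ is the hard-token UDLM loss (Schiff et al., 2025). The model outputs a distribution on $\mathcal V$, and with $v=q_t(\cdot\mid f(x,t))$,
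$$g_{\rm Duo}=\frac{\sigma_t}{b(x)}\Big[\mathcal D_{\rm KL}(b\|v)+\frac{b(x)}{v(x)}-\log\frac{b(x)}{v(x)}-1\Big]. \tag{4}$$

A *reweighted* loss is $\int_0^1w_t\,\ell_t(f,p)\,dt$, where $w_t>0$ is any weight for which the minimal losses are finite.

### 2.2 Inverse Distillation

A *teacher* is any minimizer $f^*$ of $\mathcal L(\cdot,p^*)$, where $p^*$ is the data distribution. The IDLM loss of a student distribution $p_\theta$ is
$$\mathcal L_{\rm IDLM}(\theta)=\mathcal L(f^*,p_\theta)-\min_f\mathcal L(f,p_\theta). \tag{5}$$
We write $\mathbb P^\theta$ and $\mathbb P^*$ for the laws of the noising trajectories started from $p_\theta$ and $p^*$.

## 3. Uniqueness from the Minimal Loss

The following statement contains Theorem 3.1 of Li et al. (2026) and the path-measure version in their Appendix D.

**Theorem 3.1 (Unique solution).** *For the SEDD, MDLM and Duo ($\tau\to0^+$) losses, and for all clean distributions $p_\theta$ and $p^*$,*
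$$\mathcal L_{\rm IDLM}(\theta)=\mathcal D_{\rm KL}(\mathbb P^\theta\|\mathbb P^*)=\mathcal D_{\rm KL}(p_\theta\|p^*)\in[0,\infty].$$
*In particular,*
$$\mathcal L_{\rm IDLM}(\theta)\ge\mathcal D_{\rm KL}(p_\theta\|p^*)\ge0,\qquad \mathcal L_{\rm IDLM}(\theta)=0\iff p_\theta=p^*.$$
*For a reweighted loss, the equivalence always holds, and the inequality holds whenever $w_t\ge1$ for all $t$.*

The proof and its extension to sequences are in Appendix A.2.

**Coding intuition.** Regard the teacher's loss $c(x)=\mathcal L(f^*,x)$ on a clean token as a code length. The first term of (5) is the average length of this code under $p_\theta$, and the second turns out to be $H(p_\theta)$. So (5) is the redundancy of a fixed code. By the definition of a teacher, this code has no redundancy on $p^*$, and the only such code is $c=-\log p^*$.

**Imperfect teachers.** The proof also describes what happens when $f^*$ is an arbitrary model with finite loss on at least one clean token. The unweighted objective still has a unique minimizer over all clean distributions, namely the distribution proportional to $e^{-c(x)}$; see (9).

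## 4. Related Works

**Path-measure arguments.** Besides Li et al. (2026), Foresti et al. (2025) express the KL divergence through the scores of two chains, by applying Dynkin's formula to the reverse process. Casado Noguerales et al. (2026, Theorem 1) show that the negative ELBO is the data entropy plus a path KL divergence. Our evaluation of (5) uses neither time reversal nor a change of measure on paths.

**Relative entropy dissipation.** The most elementary earlier route known to us differentiates $\mathcal D_{\rm KL}(p^\theta_t\|p^*_t)$. This was done by Lyu (2009) for Gaussian noise and by Benton et al. (2024) for Markov processes; see also Blunda et al. (2026, Lemma 9). Reaching Theorem 3.1 this way takes four steps:

1. Identify the teacher on every jump the student uses.
2. Match the excess loss with the derivative of the divergence.
3. Justify the endpoint limits, since the divergence is discontinuous on the boundary of the simplex.
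4. Treat separately the students that leave the support of the noised data.

We differentiate only the entropy of a single marginal, which is finite and continuous on the whole simplex. The algebraic identity (9) replaces the rest.

**The minimal loss.** The closest works are Jeon et al. (2025, Theorems 3.1 and 3.2) and Casado Noguerales et al. (2026, Proposition 2 and Corollary 2). Both contain the statement of our Lemma A.1, which we reprove by a standard entropy production calculation. Jeon et al. obtain it by averaging the pointwise identity $\mathcal L(f^*,x)=-\log p^*(x)$, which they prove with path measures and Dynkin's formula. We go in the opposite direction: the easier averaged identity implies the pointwise one, and with it the theorem.

**Scoring rules and coding.** The principle that minimal expected loss determines regret goes back to McCarthy (1956) and Savage (1971). Normalizing $e^{-c}$ is the usual proof of the Gibbs variational principle and of the entropy bound on code length (Cover and Thomas, 2006, Chapter 5). Our contribution is to apply this device to inverse distillation.

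**Parameterizations and sequences.** The relations between the losses in Lemma A.2 are known (Sahoo et al., 2024; Schiff et al., 2025; Casado Noguerales et al., 2026). The leave-one-out predictor that we use for sequences comes from Gourevitch et al. (2026) and Casado Noguerales et al. (2026). Li et al. left the factorized sequence loss open. Gromadskii et al. (2026, Proposition 1) settled its masked case, with a KL bound for an arbitrary reference model and equality for an exact one.

## 5. Discussion and Conclusion

Uniqueness in inverse distillation holds for any nonnegative loss that is an expectation over clean samples and whose minimum is their entropy. The diffusion process is needed only to compute that minimum.

### 5.1 Limitations and Future Work

Like the original theorem, ours concerns population losses and an exact inner minimization. It does not cover Duo at a fixed positive temperature, simplex-valued generator outputs, or the convergence of alternating updates. Computing the minimal loss for the relaxed objectives would be a first step toward the first two questions.

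## Appendix A. Proofs

**Idealized assumptions.** As in Li et al. (2026), the teacher is exact and the model class is unrestricted: minima are taken over all measurable models of the types in §2.1. We do not assume absolute continuity.

**Zero probabilities.** The support $S$ of $p_t$ does not depend on $t\in(0,1)$. Indeed, $e^{sQ}=e^{-\kappa s}\sum_k s^k(Q+\kappa I)^k/k!$, and $Q+\kappa I$ has nonnegative entries for large $\kappa$. Also, *no jump leaves $S$*, because for $x\notin S$ we have $0=\dot p_t(x)=\sum_{y\in S}Q_t(x,y)p_t(y)$.

### A.1 Connection with the original statement

This subsection matches our conventions to those of Li et al. It is not used in the proof.

- **SEDD constant.** They omit the part $u\log u-u$ of $\Phi$. It does not involve the model, so it cancels from (5) at every time. We keep it to make the integrand nonnegative.
- **Duo limit.** As in their proof, $\tau\to0^+$ refers to the hard-token objective (4).
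- **Weights and terminal distribution.** Their path-KL identity presupposes the likelihood weights in (2)–(4) and a common terminal distribution $\pi$. The KL bound can fail without either condition. For MDLM with arbitrary $\lambda_t$ and $\alpha_1$, Gibbs' inequality gives $f^*(m,t)=p^*$ for almost every $t$, and
$$\mathcal L_{\rm IDLM}(\theta)=\mathcal D_{\rm KL}(p_\theta\|p^*)\int_0^1(1-\alpha_t)\lambda_t\,dt.$$
The integral is below $1$ for small weights, and it equals $1-\alpha_1$ for the weight in (3).

### A.2 Proof of the theorem

We first compute the minimum of the SEDD loss, then check that MDLM and Duo have the same minimum. The theorem follows from this value.

**Lemma A.1 (The minimal SEDD loss is the entropy).** *For every $p$, the scores $f_{xy}=p_t(y)/p_t(x)$, chosen arbitrarily where $p_t(x)=0$, minimize $\ell_t(\cdot,p)$ at every $t\in(0,1)$. Moreover, $\min_f\mathcal L_{\rm SEDD}(f,p)=H(p)$.*

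*Proof.* Fix $t$. For a noised marginal $a$ with support $S$, set
$$M(a)=\sum_{x\ne y\text{ in }S}Q_t(x,y)\,a(y)\big[1+\log a(x)-\log a(y)\big].$$
Multiply (2) by $b(x)$, sum over $x$, and average over $x_0$. Since no jump leaves the support of $b$, and $\mathbb E\,b=p_t$, we get
$$\ell_t(f,p)=\sum_{x\ne y}Q_t(x,y)\big[p_t(x)f_{xy}-p_t(y)\log f_{xy}\big]-\mathbb E\,M(b).$$
Terms with $p_t(x)=0$ vanish. Each other term is minimized at $f_{xy}=p_t(y)/p_t(x)$, so
$$\min_f\ell_t(f,p)=M(p_t)-\mathbb E\,M(b). \tag{6}$$

The logarithmic part of $M(a)$ is unchanged if we include the pairs $x=y$. The terms with $\log a(y)$ then sum to zero, because $\sum_{x\in S}Q_t(x,y)=0$ for $y\in S$. By (1), the terms with $\log a(x)$ sum to $\sum_{x\in S}\dot a(x)\log a(x)=-\frac{d}{dt}H(a)$. Thus
$$M(a)=-\sum_yQ_t(y,y)\,a(y)-\frac{d}{dt}H(a). \tag{7}$$
The first term is linear in $a$ and cancels in (6), leaving
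$$\min_f\ell_t(f,p)=-\frac{d}{dt}\Big[H(p_t)-\mathbb E\,H\big(q_t(\cdot\mid x_0)\big)\Big]. \tag{8}$$
By continuity of $H$, the bracket tends to $H(p)$ as $t\to0$ and to $H(\pi)-H(\pi)=0$ as $t\to1$. Integrating over $t$ finishes the proof. ∎

**Lemma A.2 (MDLM and Duo have the same minimum).** *For MDLM and Duo, a single model minimizes $\ell_t(\cdot,p)$ at every $t\in(0,1)$, and $\min_f\mathcal L(f,p)=H(p)$.*

*Proof.* We check that (3) and (4) both equal (2) evaluated at the scores $v(y)/v(x)$, where $v=q_t(\cdot\mid f(x,t))$.

For MDLM, both integrands vanish when $x\ne m$. When $x=m$, homogeneity of $\Phi$ turns (2) into
$$\frac{\sigma_t\alpha_t}{1-\alpha_t}\sum_{y\ne m}\Phi\big(\langle x_0,y\rangle,\langle f(m,t),y\rangle\big)=-\lambda_t\langle x_0,\log f(m,t)\rangle.$$
For Duo, include the zero term $y=x$ and use that $b$ and $v$ each sum to one:
$$\sigma_t\sum_y\Phi\Big(\frac{b(y)}{b(x)},\frac{v(y)}{v(x)}\Big)=\frac{\sigma_t}{b(x)}\Big[\mathcal D_{\rm KL}(b\|v)-\log\frac{b(x)}{v(x)}-1+\frac{b(x)}{v(x)}\Big].$$

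So each loss is the SEDD loss restricted to a subclass of scores. The subclass contains the minimizer of Lemma A.1, because the prediction $f(x,t)=p$ gives $v=p_t$. For MDLM this prediction is needed only at $x=m$. ∎

**Proof of Theorem 3.1.** For $x\in\mathcal X$, let $c(x)=\mathcal L(f^*,x)\in[0,\infty]$, so that $\mathcal L(f^*,p)=\sum_xp(x)c(x)$. Define
$$Z=\sum_{x\in\mathcal X}e^{-c(x)},\qquad r(x)=\frac{e^{-c(x)}}{Z}.$$
Here $Z>0$, because $\mathcal L(f^*,p^*)=H(p^*)$ is finite. By the two lemmas, every clean distribution $p$ satisfies
$$\mathcal L(f^*,p)-\min_f\mathcal L(f,p)=\sum_xp(x)c(x)-H(p)=\mathcal D_{\rm KL}(p\|r)-\log Z. \tag{9}$$
The left side is nonnegative and vanishes at $p=p^*$. By Gibbs' inequality, the right side is minimized only at $p=r$, where it equals $-\log Z$. Hence $r=p^*$ and $Z=1$. Taking $p=p_\theta$ gives
$$\mathcal L_{\rm IDLM}(\theta)=\mathcal D_{\rm KL}(p_\theta\|p^*),$$
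which is nonnegative and is zero exactly when $p_\theta=p^*$.

*Path measures.* The laws $\mathbb P^\theta$ and $\mathbb P^*$ agree conditionally on the clean token $x_0$. Their likelihood ratio is therefore $p_\theta(x_0)/p^*(x_0)$, and $\mathcal D_{\rm KL}(\mathbb P^\theta\|\mathbb P^*)=\mathcal D_{\rm KL}(p_\theta\|p^*)$. Both sides are infinite if $p_\theta\not\ll p^*$.

*Weights.* One model minimizes $\ell_t(\cdot,p)$ at all times. So, for any positive weight, a teacher is exactly a model that minimizes $\ell_t(\cdot,p^*)$ for almost every $t$. The reweighted IDLM loss is $\int_0^1w_t\gamma_t\,dt$, where
$$\gamma_t=\ell_t(f^*,p_\theta)-\min_f\ell_t(f,p_\theta)\ge0,\qquad \int_0^1\gamma_t\,dt=\mathcal D_{\rm KL}(p_\theta\|p^*).$$
It vanishes exactly when the unweighted integral does, and it is at least that integral when $w_t\ge1$. ∎

**Sequence-level extension.** Let $p$ be any distribution on $\mathcal X^L$, and noise the positions independently. Consider the loss with integrand
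$$\sum_{l=1}^L g\big(x^l,x_0^l,f^l(x^{1:L},t)\big).$$
Theorem 3.1 holds for this loss as well. Its proof used only the two lemmas, so it suffices to check them.

The noised sequence is a chain of the form (1) on $\mathcal V^L$, with terminal distribution $\pi^{\otimes L}$. Each jump changes one position at the token rate. The conditional ratio across such a jump equals the token ratio, since the other factors cancel. The sum of SEDD token losses is therefore exactly (2) for this chain, and Lemma A.1 applies.

For MDLM and Duo, the two identities in Lemma A.2 hold at each position, so it remains to realize the optimal scores. Write $x^{-l}$ for the sequence with position $l$ removed. When $p_t(x^{1:L})>0$, let $f^l(x^{1:L},t)$ be the conditional law of $x_0^l$ given $x_t^{-l}=x^{-l}$. For MDLM, do this at the masked positions.

By independence of the noise, $v=q_t(\cdot\mid f^l)$ is the conditional law of $x_t^l$ given the same event. Hence, whenever $y^{1:L}$ differs from $x^{1:L}$ only at position $l$,
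$$\frac{v(y^l)}{v(x^l)}=\frac{p_t(y^{1:L})}{p_t(x^{1:L})}.$$
These are the scores of Lemma A.1, so the minimal loss is again $H(p)$. ∎
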